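# Minimax and adaptive estimation in diffusion processes with singular drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 1-dimensional diffusion is observed at times $i/n$ on $[0,1]$. Its diffusion coefficient has smoothness $s\geqslant1$. Its unknown drift derives from a $\beta$-Hölder potential, and so may be a distribution. We prove that the minimax rate for estimating the diffusion coefficient is
$$n^{-s/(2s+1)}\vee n^{-4\beta s/(4\beta s+2\beta+s)}.$$
The drift is therefore harmless exactly when $\beta\geqslant s/(4s+2)$, and a constant coefficient can be estimated at rate $n^{-1/2}$ exactly when $\beta\geqslant1/4$. Realized variance already fails for $\beta<1/2$. We also characterize the sets of smoothness indices over which pointwise adaptation is possible up to logarithmic factors.

*Keywords:* Minimax estimation; Adaptive estimation; Distributional drift; Local time; Homogenization; U-statistics

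## 1. Introduction and main results

### 1.1. Objectives

Consider a diffusion $\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t$ observed at times $i/n$, $0\leqslant i\leqslant n$. Inference on $\sigma^2$ rests on the principle that the drift can be ignored, so that squared increments behave like the responses of a regression model. On this basis, Hoffmann (1999a) showed that $\sigma^2$ can be estimated adaptively at the rates of density estimation. He also observed, for ergodic diffusions, that the smoothness of one coefficient has no influence on the rate for the other.

Our aim is to find exactly how far this principle extends, and what replaces it. We write $b=\sigma^2V'/2$ and assume only that the potential $V$ is $\beta$-Hölder. The value $\beta=1$ corresponds to bounded drifts. Smaller values describe motion in a rough landscape, as in Brox (1986) or Zwanzig (1988). The continuous path still determines $\sigma^2$ on its range, through its quadratic variation (Flandoli et al., 2003). For discrete data we find three phenomena.

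* Realized variance can have a bias of order $n^{-\beta}$. This exceeds the classical rate $n^{-s/(2s+1)}$ when $\beta<s/(2s+1)$.
* The classical rate nevertheless remains attainable down to half that threshold, because the bias can be inferred from how often observations nearly coincide in space. Below $s/(4s+2)$ the minimax rate is slower, and we determine it.
* In the slower regime, pointwise adaptation to both smoothness indices costs a power of $n$.

The estimation of $\sigma^2(x)$ on a fixed time interval goes back to Florens-Zmirou (1993), Hoffmann (1999a, b) and Jacod (2000). Other sampling schemes and higher dimensions are treated by Gobet et al. (2004), Chorowski (2018), Hoffmann and Ray (2022) and Gloter and Yoshida (2026). In all these works the drift is a function, and we know of no minimax result for $\beta<1$. That an oscillating potential lowers the apparent diffusivity is classical (Lifson and Jackson, 1962). The statistics of multiscale diffusions is mainly concerned with estimating this apparent coefficient under scale separation (Pavliotis and Stuart, 2007; Garegnani and Zanoni, 2021). We recover the true coefficient, with roughness allowed at every scale.

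The closest results concern other models. Our exponent is the one found by Shen et al. (2020), following Wang et al. (2008), for a variance function in random design regression. Their method cancels the mean by subtracting responses at close design points. This is not available here, since the drift alters the variance of an increment as well as its mean. We borrow instead the third-order expansions and the random perturbations used for integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). A related failure of adaptation occurs in heteroskedasticity testing (Kotekal and Kundu, 2023).

### 1.2. Assumptions and construction of an estimator

(1) Put $a=\sigma^2$. Let $X$ start at a fixed $x_0$ and have generator
$$\mathscr L=\frac12\,a\,e^{-V}\frac{\mathrm d}{\mathrm dx}\Big(e^{V}\frac{\mathrm d}{\mathrm dx}\Big).\tag{1}$$
This means that, with $S(x)=\int_{x_0}^xe^{-V}$, we have $\mathrm dS(X_t)=(e^{-V}\sigma)(X_t)\,\mathrm dW_t$. Under the assumptions below this equation has a solution, unique in law. The speed density is $m=e^V/a$.

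For $s=k+s'$, with $k$ an integer and $0<s'\leqslant1$, let $\|g\|_{C^s}$ be the maximum of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the $s'$-Hölder constant of $g^{(k)}$. Fix $M\geqslant2$, $s\in[1,\infty]$ and $\beta\in(0,1]$.

**Assumption A.** We have $a\geqslant1/M$ and $\|a\|_{C^s}\leqslant M$. For $s=\infty$, this means by convention that $a$ is a constant in $[1/M,M]$.

**Assumption B.** We have $\|V\|_{C^\beta}\leqslant M$.

Let $\Sigma(s,\beta)$ be the set of such pairs $(a,V)$. Let $L$ be the continuous occupation density, defined by $\int_0^1g(X_t)\,\mathrm dt=\int gL$. Fix a compact interval $D$ of positive length and $h_0\in(0,1]$, and let $D^+$ be the closed $4h_0$-neighbourhood of $D$. As in Hoffmann (1999a), we condition on
$$\mathscr A=\Big\{\inf_{D^+}L\geqslant v\Big\}.$$
The process $S(X)$ is a Brownian motion run at a speed bounded above and below, and Brownian local time is positive inside the range. Hence there are $v_0,p_0>0$ such that $P(\inf_{D^+}L\geqslant3v_0)\geqslant p_0$ for all the pairs above. We fix $v\in(0,v_0]$.

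(2) The starting point of the estimator is the function
$$\Psi(x,x')=2\int_x^{x'}\int_x^ze^{V(w)-V(z)}\,\mathrm dw\,\mathrm dz,\tag{2}$$
which equals $(x'-x)^2$ when $V$ is constant. Since $\mathscr L\Psi(x,\cdot)=a$ and $a$ is Lipschitz,
$$E_x\Psi(x,X_t)=t\,a(x)+O(t^{3/2}),\tag{3}$$
however rough $V$ is. For close points $w$ and $z$, the unknown weight in (2) is nearly $L(w)/L(z)$. We estimate this ratio by counting observations in small intervals.

Set $\Delta=2/n$ and $N=\lfloor n/2\rfloor$, and split the data into
$$Z_i=X_{i\Delta}\quad(0\leqslant i\leqslant N),\qquad U_i=X_{(i+1/2)\Delta}\quad(0\leqslant i<N).$$
Let $d_1$ be the integer power of 4 lying in $(\Delta/4,\Delta]$. There are two tuning parameters: a bandwidth $h$, and a resolution $\delta\leqslant d_1$ which is also a power of 4. Put
$$d_2=\delta,\qquad d_3=(d_1\delta)^{1/2},\qquad\eta=\delta^{1/2}.$$
A *$d$-bin* is an interval $[ld,(l+1)d)$ with $l\in\mathbb Z$, and $I_d(z)$ is the $d$-bin containing $z$. Let $\nu(I)=\#\{i:U_i\in I\}$, and write $\nu_{(k)}=\nu(\nu-1)\cdots(\nu-k+1)$, with $\nu_{(0)}=1$. Define
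$$\tilde L(z)=\frac\Delta\eta\,\#\{1\leqslant i\leqslant N:Z_i\in I_\eta(z)\},\qquad\hat f_{d,k}(z)=\Big(\frac\Delta d\Big)^k\nu(I_d(z))_{(k)}.$$
We estimate $1/L$ through its third-order expansion around $\tilde L$, using a different resolution for each order:
$$\hat g=\frac1{\tilde L}\Big\{1+\sum_{l=1}^3\sum_{k=0}^l\binom lk\frac{(-1)^k}{\tilde L^k}\hat f_{d_l,k}\Big\}.\tag{4}$$
With $[x]=\lfloor x/d_1\rfloor$, let $K(x,x';w,z)=2/\Delta$ if the sequence $[x],[w],[z],[x']$ is strictly monotone, and $K=0$ otherwise. The corrected squared increments are
$$Y_i=\iint K(Z_i,Z_{i+1};w,z)\,\hat f_{d_1,1}(w)\,\hat g(z)\,\mathrm dw\,\mathrm dz,\qquad0\leqslant i<N.\tag{5}$$
Finally, fit by least squares a polynomial of fixed degree $s_0$ to the points $(Z_i,Y_i)$ with $|Z_i-x|\leqslant h$. The estimator $T_n(x)$ is its value at $x$, truncated to $[0,M]$. Undefined quantities are set to 0.

We call $(h,\delta)$ *admissible* if, for some fixed $\varepsilon_0>0$,
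$$n^{-2/5}\leqslant h\leqslant h_0,\qquad n^2h\delta\geqslant n^{\varepsilon_0}.\tag{6}$$
For large $n$ this gives $d_2\leqslant d_3\leqslant d_1\leqslant\eta\leqslant\sqrt\Delta$, and the four partitions are nested.

### 1.3. Main results

For $\gamma\in[1,\infty)$ and $x\in D$, we consider the pointwise and integrated risks
$$\mathscr R_x(T;s,\beta)=\sup_{\Sigma(s,\beta)}E\big\{|T(x)-a(x)|^\gamma\mid\mathscr A\big\}^{1/\gamma},$$
$$\mathscr R_D(T;s,\beta)=\sup_{\Sigma(s,\beta)}E\Big\{\int_D|T-a|^\gamma\Bigm|\mathscr A\Big\}^{1/\gamma}.$$
The rate is governed by
$$\alpha=\alpha(s,\beta)=\frac1{2+1/s}\wedge\frac2{2+1/s+1/(2\beta)}.\tag{7}$$
The first term is the minimum if and only if $\beta\geqslant1/(4+2/s)$. We call this the *regular case*, and its complement the *singular case*.

**Theorem 1.** *Let $s\in[1,\infty]$ and $\beta\in(0,1]$, and let $s_0\geqslant s$ if $s<\infty$. Take $h=h_0n^{-\alpha/s}$, and let $\delta$ be the largest power of 4 not exceeding $d_1\wedge n^{-\alpha/(2\beta)}$. Then*
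$$\limsup_{n\to\infty}n^\alpha\Big\{\sup_{x\in D}\mathscr R_x(T_n;s,\beta)+\mathscr R_D(T_n;s,\beta)\Big\}<\infty.$$

This rate cannot be improved.

**Theorem 2.** *Let $s\in[1,\infty]$ and $\beta\in(0,1]$. Let $\mathscr R$ be either $\mathscr R_D$ or $\mathscr R_x$ with $x\in D$. Then*
$$\liminf_{n\to\infty}\ \inf_Tn^\alpha\,\mathscr R(T;s,\beta)>0,$$
*where $T$ ranges over all estimators based on $(X_{i/n})_{0\leqslant i\leqslant n}$.*

**Remark.** (1) For constant $\sigma$ the rate is $n^{-1/2}\vee n^{-4\beta/(4\beta+1)}$. Section 3 shows that realized variance can have bias $n^{-\beta}$, which is polynomially larger for every $\beta<1/2$.

(2) In the singular case $n\delta\to0$. Most $\delta$-bins are then empty, and the estimator exploits the rare ones that contain two observations.

(3) For each $n$, the potentials used to prove Theorem 2 are Lipschitz. Both theorems thus remain true for ordinary stochastic differential equations with bounded drift, when the class bounds $\|V\|_{C^\beta}$ instead of $\|b\|_\infty$.

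### 1.4. Adaptive estimation

Fix $\beta_0>0$ and a nonempty set $\mathscr S\subset[1,s_0]\times[\beta_0,1]$. Whether one estimator can serve all of $\mathscr S$ is decided by the condition
$$\alpha(s\wedge s',\beta\wedge\beta')=\alpha(s,\beta)\wedge\alpha(s',\beta')\quad\text{for all }(s,\beta),(s',\beta')\in\mathscr S.\tag{8}$$

**Theorem 3.** (a) *If (8) holds, there are an estimator $T_n^*$ and a constant $C$ such that, for all $(s,\beta)\in\mathscr S$ and $n\geqslant3$,*
$$\sup_{x\in D}\mathscr R_x(T_n^*;s,\beta)+\mathscr R_D(T_n^*;s,\beta)\leqslant C(\log n)^Cn^{-\alpha(s,\beta)}.$$

(b) *If (8) fails, there is $\varepsilon>0$ such that, for every $x\in D$ and all large $n$,*
$$\inf_T\sup_{(s,\beta)\in\mathscr S}n^{\alpha(s,\beta)}\,\mathscr R_x(T;s,\beta)\geqslant n^\varepsilon.$$

Condition (8) holds if all points of $\mathscr S$ are regular, and also if one of the two indices is known. It fails whenever $\mathscr S$ has a singular interior point. We have not optimized the logarithmic factor.

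## 2. Proofs

Throughout, $n$ is large. The constant $C$ may change from line to line. It may depend on $M,D,h_0,x_0,v,s_0,\gamma,\varepsilon_0$ and a lower bound for $\beta$, but not on $n,h,\delta,a$ or $V$.

### 2.1. Proof of Theorem 1

The main task is to show that local averages of $Y_i-a(Z_i)$ are small. We condition on the $Z_i$, which makes the $U_i$ independent, and then linearize the conditional mean.

#### 2.1.1. Preliminary lemmas

We write $\xi=O_*(r)$ if $\|\xi\|_{L^p}\leqslant Cp^Cr$ for all $p\geqslant2$. Such a bound holds *on an event* if it holds after multiplication by the indicator of that event. By the inequalities of Hölder and Minkowski, these bounds can be added, multiplied and integrated.

Taking $p$ of order $\log n$ gives two further rules. The maximum of $n^C$ variables that are uniformly $O_*(r)$ is $O_*(r(\log n)^C)$. Also, there is $C'$ such that $P(|\xi|>r(\log n)^{C'})=O(n^{-k})$ for every $k$.

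The function $\ell=L/m$ is the local time of the martingale $S(X)$, evaluated at $S(\cdot)$. Tanaka's formula and the Burkholder–Davis–Gundy inequality give
$$\ell(x)=O_*(1),\qquad\ell(x)-\ell(y)=O_*(|x-y|^{1/2}).\tag{9}$$
By Kolmogorov's criterion, the $C^{1/4}$ norm of $\ell$ on a fixed compact interval is $O_*(1)$.

Put $\Gamma_t(x)=t^{-1/2}e^{-x^2/(2t)}$. The following lemma is proved in the Appendix. It applies to (1) with $r=e^{-V}$.

**Lemma 1.** *Let $m$ and $r$ take values in $[1/M_1,M_1]$. Let $q_t(x,y)$ be the symmetric transition density, with respect to $m(y)\,\mathrm dy$, associated with $(2m)^{-1}\partial(r^{-1}\partial)$. There are $C$ and $\theta$, depending only on $M_1$, such that for $l=0,1$,*
$$q_t(x,y)\geqslant C^{-1}\Gamma_{t/C}(x-y),\qquad|\partial_t^lq_t|+\sqrt t\,|\partial_t^l\partial_yq_t|\leqslant Ct^{-l}\Gamma_{\theta t}(x-y).\tag{10}$$
*One can take $\theta=1.1$ if $M_1$ is close enough to 1. Moreover,*
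$$G_y(x,x'):=\frac{q_{\Delta/2}(x,y)\,q_{\Delta/2}(y,x')}{q_\Delta(x,x')}\leqslant\frac C{\sqrt\Delta}\Big(1+\frac{|x-x'|^2}\Delta\Big).\tag{11}$$

For a function $F(x,x')$, set
$$\langle F\rangle=\Delta\sum_{i<N}F(Z_i,Z_{i+1}),\qquad F^*(x)=E_xF(x,X_\Delta),\qquad\bar F=\int F^*m.$$
We write $F\preceq\chi$ if $(E_x|F(x,X_\Delta)|^p)^{1/p}\leqslant Cp^C\chi(x)$ for all $x$ and all $p\geqslant2$.

We call $\chi$ an *$h$-envelope* if $0\leqslant\chi\leqslant C$ and $\int\chi\leqslant Ch$. This property is preserved by the semigroup $P_t$, and by convolution with
$$\omega(x)=\Delta^{-1/2}(1+|x|/\sqrt\Delta)^{-4}.$$
Note that $\int\omega\leqslant C$, $\int|x|\omega\leqslant C\sqrt\Delta$ and $\omega*\omega\leqslant C\omega$.

Part (ii) of the next lemma is a version for rough coefficients of the local time approximation of Jacod (1998).

**Lemma 2.** *Let $\Delta\leqslant h\leqslant C$.*

(i) *If $F\preceq\chi$ for an $h$-envelope $\chi$, then $\langle F\rangle=\int F^*L+O_*(\sqrt{h\Delta})$.*

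(ii) *If $F\preceq\omega(\cdot-y)$, then $\langle F\rangle=\bar F\,\ell(y)+O_*(\Delta^{1/4})$.*

(iii) *If $F_y\preceq\omega(\cdot-y)$ and $\bar F_y=0$ for all $y$ in an interval $J$ of length at most $Ch$, then $\int_J\langle F_y\rangle\,\mathrm dy=O_*(\sqrt{h\Delta})$.*

**Proof.** (a) For an $h$-envelope $\chi$, (10) gives
$$\sup_xE_x\sum_{i<N}\chi(Z_i)\leqslant C+Ch\sum_{1\leqslant i<N}(i\Delta)^{-1/2}\leqslant Ch/\Delta.$$
Expanding an integer power $p$ of the sum and using the Markov property bounds its $p$th moment by $p!\,(Ch/\Delta)^p$.

Let $\mathscr F_i$ be the past at time $i\Delta$. Let $\xi_i$ be $\mathscr F_{i+1}$-measurable martingale differences with $E(|\xi_i|^p\mid\mathscr F_i)\leqslant(Cp^C)^p\chi(Z_i)$ for all $p\geqslant 2$. Rosenthal's inequality (Hitczenko, 1990) states that
$$\Big\|\sum\xi_i\Big\|_p\leqslant Cp\Big\{\Big\|\sum E(\xi_i^2\mid\mathscr F_i)\Big\|_{p/2}^{1/2}+\Big(\sum E|\xi_i|^p\Big)^{1/p}\Big\}.$$
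Hence
$$\sum_i\xi_i=O_*(\sqrt{h/\Delta}).\tag{12}$$
In particular, $\langle F\rangle=\Delta\sum_{i<N}F^*(Z_i)+O_*(\sqrt{h\Delta})$.

(b) Put $R_i=\int_{i\Delta}^{(i+1)\Delta}(F^*(Z_i)-F^*(X_t))\,\mathrm dt$ and $r_k(x)=E_xR_k$. Telescoping conditional expectations gives
$$\sum_{i<N}R_i=\sum_{i<N}\big(R_i-r_0(Z_i)\big)+\sum_{k\geqslant0}\ \sum_{i<N-k-1}\big(r_k(Z_{i+1})-r_{k+1}(Z_i)\big)+\sum_{k<N}r_k(x_0).$$
Every sum over $i$ on the right is a martingale. By Jensen's inequality,
$$E_x|R_0|^p\leqslant(C\Delta)^p\Big(\chi+\Delta^{-1}\int_0^\Delta P_t\chi\,\mathrm dt\Big)(x).$$
So (12) shows that the first sum and the term $k=0$ are $O_*(\sqrt{h\Delta})$.

For $k\geqslant1$, (10) with $l=1$ gives
$$|r_k|\leqslant C\Delta k^{-1}\chi_k,\qquad|r_k'|\leqslant C\sqrt\Delta\,k^{-3/2}\chi_k,\qquad\text{where }\chi_k=\Gamma_{2\theta k\Delta}*\chi.$$
Minkowski's inequality and the Gaussian tail of $X_\Delta-x$ then yield $r_k(x')-r_k(x)\preceq\Delta k^{-3/2}\,\omega*\chi_k$. By (12), the $k$th martingale is $O_*(k^{-3/2}\sqrt{h\Delta})$, and these bounds are summable.

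Finally, $\chi_k\leqslant C(1\wedge h/\sqrt{k\Delta})\leqslant Ch^{1/2}(k\Delta)^{-1/4}$, so the last sum is $O(\sqrt{h\Delta})$. The time interval $[N\Delta,1]$ contributes $O(\Delta)$. This proves (i).

(c) For (ii), apply (i) to $\sqrt\Delta F$ with $h=\sqrt\Delta$. Then note that $\int F^*m\,(\ell-\ell(y))=O_*(\Delta^{1/4})$ by (9).

For (iii), apply (i) to $F=\int_JF_y\,\mathrm dy\preceq\omega*1_J$, and let $\Phi(x)=\int_{-\infty}^xF^*m$. Since $\bar F_y=0$,
$$|\Phi(x)|\leqslant C\int_J(1+|x-y|/\sqrt\Delta)^{-3}\,\mathrm dy.$$
Thus $\int|\Phi|\leqslant Ch\sqrt\Delta$ and $\int\Phi^2\leqslant Ch\Delta$. A primitive $u$ of $2e^{-V}\Phi$ satisfies $\mathscr Lu=F^*$. Itô's formula for $u\circ S^{-1}$ gives
$$\int F^*L=u(X_1)-u(X_0)-\int_0^1(u'\sigma)(X_t)\,\mathrm dW_t.$$
The boundary terms are $O(h\sqrt\Delta)$, and the bracket of the integral is at most $C\int\Phi^2L=O_*(h\Delta)$. □

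**Lemma 3.** *We have*
$$G_y\preceq\omega(\cdot-y),\qquad\sqrt\Delta\,G_y^2\preceq\omega(\cdot-y),\qquad K(\cdot,\cdot\,;w,z)\preceq\omega(w-z)\,\omega(\cdot-z).\tag{13}$$
*For admissible parameters, put $\epsilon_n=\eta^\beta+(\Delta/\eta)^{1/2}$, so that $\Delta^{1/4}\leqslant\epsilon_n\leqslant Cn^{-1/C}$. Then*
$$\tilde L(z)-L(z)=O_*(\epsilon_n),\qquad\sup_{D^+}|\tilde L-L|=O_*(n^{-1/C}).\tag{14}$$

**Proof.** By (10) and (11),
$$E_xG_y^p=q_{\Delta/2}(x,y)\int G_y(x,x')^{p-1}q_{\Delta/2}(y,x')\,m(x')\,\mathrm dx'\leqslant(Cp)^p\Delta^{-p/2}e^{-(x-y)^2/(C\Delta)}.$$
Since $e^{-t^2/(Cp)}\leqslant Cp^2(1+|t|)^{-4}$, the first two claims of (13) follow. The third holds because $K\neq0$ forces $|x'-x|\geqslant|z-x|\geqslant|z-w|$.

Let $I=I_\eta(z)$. The count $\sum_{i<N}1_I(Z_{i+1})$ has compensator $\Delta^{-1}\int_Im(y)\langle q_\Delta(\cdot,y)\rangle\,\mathrm dy$, and $\langle q_\Delta(\cdot,y)\rangle=\ell(y)+O_*(\Delta^{1/4})$ by Lemma 2(ii). By Rosenthal's inequality, the compensated count is $O_*(\sqrt{\eta/\Delta})$. Therefore
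$$\tilde L(z)=\eta^{-1}\int_IL+O_*(\sqrt{\Delta/\eta}).$$
The first part of (14) now follows from (9) and the $\beta$-Hölder continuity of $m$. For the second part, take the maximum over the bins and use the $C^{1/4}$ bound on $\ell$. □

#### 2.1.2. Proof of Theorem 1

Let $\mathscr G=\sigma(Z_0,\dots,Z_N)$ and
$$\mathscr E=\Big\{\max_i|Z_{i+1}-Z_i|\leqslant n^{-2/5},\ \inf_{D^+}\tilde L\geqslant v/2\Big\}\in\mathscr G.$$
By (10) and (14), $P(\mathscr A\setminus\mathscr E)=O(n^{-k})$ for every $k$.

**Proposition 1.** *Let $(h,\delta)$ be admissible and $x\in D$. Let $\varphi$ be a Borel function with $|\varphi|\leqslant1_{[x-h,x+h]}$. Uniformly over $\Sigma(1,\beta)$, on $\mathscr A\cap\mathscr E$,*
$$\frac\Delta h\sum_{i<N}\varphi(Z_i)\big(Y_i-a(Z_i)\big)=O_*\big(\delta^{2\beta}+(n^2h\delta)^{-1/2}\big).$$

**Proof.** (a) *Notation.* Let $\Pi_d$ denote averaging over $d$-bins. Given $\mathscr G$, the $U_i$ are independent, and $U_i$ has a law $\pi_i$ with density $m(y)G_y(Z_i,Z_{i+1})$. Put
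$$\Lambda(y)=\langle G_y\rangle,\qquad f=m\Lambda,\qquad f_2(y)=m(y)^2\langle\sqrt\Delta\,G_y^2\rangle,$$
so that $E(\nu(I)\mid\mathscr G)=\Delta^{-1}\int_If$. Put also
$$A(w,z)=\Delta\sum_{i<N}\varphi(Z_i)K(Z_i,Z_{i+1};w,z).$$
The function $A$ is constant on products $B\times B'$ of $d_1$-bins, and vanishes when $B=B'$. Since $\bar G_y=1$, Lemmas 2(ii) and 3 give
$$\Lambda(y)=\ell(y)+O_*(\Delta^{1/4}),\qquad A(w,z)=\bar A(w,z)\,\ell(z)+O_*(\Delta^{1/4}\omega(w-z)),\tag{15}$$
where $\bar A$ is deterministic and $|\bar A(w,z)|\leqslant C\omega(w-z)$.

Let $J\subset D^+$ be the union of the $d_1$-bins meeting $[x-2h,x+2h]$. From now on we work on $\mathscr E$. There $A$ vanishes outside $J^2$, and
$$\Theta:=\Delta\sum_{i<N}\varphi(Z_i)Y_i=\iint_{J^2}A(w,z)\,\hat f_{d_1,1}(w)\,\hat g(z)\,\mathrm dw\,\mathrm dz.$$
Define the $\mathscr G$-measurable variable
$$H=1+\sup_J\Pi_\delta f+\sup_J\Pi_\delta f_2+\sup_{J^2}\frac{|A(w,z)|}{\omega(w-z)}.$$
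Up to a constant factor, each supremum is a maximum of polynomially many terms. By Lemma 2(ii), each term is at most $C\sup_{D^+}\ell+O_*(\Delta^{1/4})$. Hence $H=O_*(1)$.

(b) *Conditional fluctuations.* We claim that
$$\Theta-E(\Theta\mid\mathscr G)=O_*(\Delta\sqrt{h/\delta}).\tag{16}$$
By (4), $\Theta$ is a fixed linear combination of statistics
$$\Theta_{d,k}=\Delta^2\mu\sum_{B\neq B'}\frac{A(B,B')}{\tilde L(B')^{k+1}}\,\nu(B)\,\nu_k(B'),$$
where
$$\mu=\Big(\frac\Delta d\Big)^{k-1},\qquad\nu_k(B)=\sum_{I\subset B}\nu(I)_{(k)}.$$
Here $B$ and $B'$ are $d_1$-bins in $J$, and $I$ runs over $d$-bins. For $k\leqslant1$ we may take $d=d_1$. The remaining cases are $(d,k)=(d_2,2)$, $(d_3,2)$ and $(d_3,3)$. In every case $\mu\leqslant4\Delta/\delta$.

Given $\mathscr G$, let $(U_i')$ be an independent copy of $(U_i)$. Let $\Theta^{(i)}_{d,k}$ be the statistic with $U_i$ replaced by $U_i'$. Theorem 2 of Boucheron et al. (2005) implies, conditionally on $\mathscr G$,
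$$\|\Theta_{d,k}-E(\Theta_{d,k}\mid\mathscr G)\|_p\leqslant C\sqrt p\,\|\mathscr V^{1/2}\|_p,\qquad\mathscr V=\sum_i(\Theta_{d,k}-\Theta_{d,k}^{(i)})^2.$$
Let $\bar\nu$ count the pooled sample $(U_i,U_i')_i$, and let $\omega_{BB'}$ be the value of $\omega$ at the distance between the centres of $B$ and $B'$. Put
$$Q=1+\max_B\Delta\sum_{B'}\omega_{BB'}\,\bar\nu(B').$$
Given $\mathscr G$, each quantity in this maximum is a sum of independent variables in $[0,\sqrt\Delta]$, with total mean at most $CH$. By Bernstein's inequality it is at most $CH+O_*(\Delta^{1/4})$. Thus $Q=O_*(1)$.

Both $\Theta_{d,k}$ and $\Theta^{(i)}_{d,k}$ arise by adding one point to $(U_l)_{l\neq i}$. Once the coefficients are replaced by their absolute values, the effect of adding a point increases with the rest of the configuration. For a point in $I\subset B$, this effect is therefore at most
$$CH\Delta\mu\Big\{\Delta\sum_{B'}\omega_{BB'}\,\bar\nu_k(B')+Q\,(\bar\nu(I)-1)_{(k-1)}\Big\},$$
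the second term being absent if $k=0$. Square this bound and sum over the pooled points. For the first term, use Cauchy–Schwarz and $\Delta\sum_{B'}\omega_{BB'}\leqslant C$. For the second, use $\bar\nu\,(\bar\nu-1)_{(k-1)}^2\leqslant\bar\nu_{(k)}^2$. We get
$$\mathscr V\leqslant CH^2Q^2\Delta^2\mu^2\sum_B\bar\nu_k(B)^2.$$
So (16) will follow from
$$\sum_B\bar\nu_k(B)^2=O_*\big(h/(\Delta\mu)\big).$$

This is clear for $k=0$, so let $k\geqslant1$. An integer power of the sum is a combination, with nonnegative coefficients, of products $\prod_I\bar\nu(I)_{(r_I)}$. The conditional mean of such a product is at most $\prod_I\lambda_I^{r_I}$, where $\lambda_I=E(\bar\nu(I)\mid\mathscr G)\leqslant2Hd/\Delta$. Equality holds for independent Poisson counts, so it suffices to treat that case. Then, for integers $p\geqslant1$,
$$E\,\bar\nu_k(B)^p\leqslant E\{\bar\nu_k(B)\,\bar\nu(B)^{k(p-1)}\}=\sum_{I\subset B}\lambda_I^k\,E(\bar\nu(B)+k)^{k(p-1)}\leqslant\mu^{-1}(CHp)^{3p}.$$
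There are at most $Ch/\Delta$ bins $B$, and $h/(\Delta\mu)\geqslant1$ by (6). Rosenthal's inequality for independent variables gives the required bound.

(c) *The conditional mean.* For disjoint $B$ and $I$, the quantity $E(\nu(B)\nu(I)_{(k)}\mid\mathscr G)$ is the sum of $\pi_{i_0}(B)\pi_{i_1}(I)\cdots\pi_{i_k}(I)$ over distinct indices. For unions $I',I''$ of $\delta$-bins in $J$, the definition of $H$ and Cauchy–Schwarz give
$$\sum_i\pi_i(I')\leqslant H\frac{|I'|}\Delta,\qquad\sum_i\pi_i(I')\pi_i(I'')\leqslant H\sqrt\Delta\,\frac{|I'|}\Delta\frac{|I''|}\Delta.$$
These bounds control the terms with a repeated index. Hence, for $w$ and $z$ in different $d_1$-bins,
$$E\big(\hat f_{d_1,1}(w)\hat f_{d,k}(z)\mid\mathscr G\big)=\Pi_{d_1}f(w)\,(\Pi_df(z))^k+O(H^3\sqrt\Delta).$$
Put $u=1-f/\tilde L$. Since $A$ and $\tilde L$ are constant on $d_1$-bins,
$$E(\Theta\mid\mathscr G)=\iint_{J^2}A(w,z)\frac{f(w)}{\tilde L(z)}\big\{1+u+(\Pi_{d_2}u)^2+(\Pi_{d_3}u)^3\big\}(z)+O_*(h\sqrt\Delta).$$

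By (9), (14) and (15), at each point of $J$ we have $u=O_*(\epsilon_n)$ and $u-\Pi_du=O_*(d^\beta+\Delta^{1/4})$ for $d=d_2,d_3$. We use the identities
$$\Pi u^2-(\Pi u)^2=\Pi(u-\Pi u)^2,\qquad\Pi u^3-(\Pi u)^3=\Pi\{(u-\Pi u)^2(u+2\Pi u)\}.$$
The resolutions satisfy $d_2^{2\beta}=\eta^{4\beta}\leqslant\epsilon_n^4$ and $d_3^{2\beta}\leqslant\eta^{3\beta}\leqslant\epsilon_n^3$. So the first difference with $\Pi=\Pi_{d_2}$, and the second with $\Pi=\Pi_{d_3}$, are both $O_*(b_n)$, where $b_n=\epsilon_n^4+\sqrt\Delta$. Therefore
$$E(\Theta\mid\mathscr G)=\iint_{J^2}A(w,z)f(w)g(z)+O_*(hb_n),\qquad g=\frac{1+u+u^2+u^3}{\tilde L}.\tag{17}$$

(d) *Linearization.* We now work on $\mathscr A\cap\mathscr E$, where $L$ and $\ell$ are bounded below on $J$. Since $gf=1-u^4$,
$$gL^2=(2L-f)(1-u^4)+g\,(L-f)^2,$$
so $g=(2L-f)/L^2+O_*(b_n)$. Furthermore,
$$\frac{f(w)(2L-f)(z)}{L(z)^2}=\frac{m(w)}{m(z)}\Big\{1+\frac{\Lambda(w)-\Lambda(z)}{\ell(z)}-\frac{(\Lambda(w)-\ell(z))(\Lambda(z)-\ell(z))}{\ell(z)^2}\Big\}.$$
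Each difference in the braces is $O_*(\Delta^{1/4}+|w-z|^{1/2})$. The last term thus contributes $O_*(h\sqrt\Delta)$ to (17). In the middle term, (15) lets us replace $A/\ell(z)$ by $\bar A$ at the same cost. We obtain
$$E(\Theta\mid\mathscr G)=\iint_{J^2}A(w,z)\frac{m(w)}{m(z)}+\int_J\langle F_z\rangle\,\mathrm dz+O_*(hb_n),\tag{18}$$
where
$$F_z=\int_J\bar A(w,z)\frac{m(w)}{m(z)}(G_w-G_z)\,\mathrm dw.$$
These functions are deterministic, with $F_z\preceq\omega(\cdot-z)$ and $\bar F_z=0$. By Lemma 2(iii), the second term of (18) is $O_*(\sqrt{h\Delta})$.

(e) *The main term.* Since $a$ is Lipschitz, $m(w)/m(z)=e^{V(w)-V(z)}+O(|w-z|)$. The support of $K(y,y';\cdot,\cdot)$ differs from the triangle defining $\Psi(y,y')$ by a set of area $O(d_1|y'-y|)$. Consequently,
$$\iint K(y,y';w,z)\frac{m(w)}{m(z)}\,\mathrm dw\,\mathrm dz=\frac{\Psi(y,y')}\Delta+O\Big(|y'-y|+\frac{|y'-y|^3}\Delta\Big).$$
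Subtract $a(y)$ from the left side, multiply by $\varphi(y)$, and call the result $F(y,y')$. Then $F\preceq1_J$, and $|F^*|\leqslant C\sqrt\Delta\,1_J$ by (3). By Lemma 2(i), the first term of (18) equals $\Delta\sum_i\varphi(Z_i)a(Z_i)+O_*(\sqrt{h\Delta})$.

Combine this with (16) and divide by $h$. The error is $O_*(\Delta/\sqrt{h\delta}+b_n)$. By (6),
$$b_n\leqslant C(\delta^{2\beta}+\Delta^2/\delta+\sqrt\Delta)\leqslant C(\delta^{2\beta}+\Delta/\sqrt{h\delta}),$$
which proves the proposition. □

**Proof of Theorem 1** (*Completion*). Let $\mathbf e(t)=(1,t,\dots,t^{s_0})^{\top}1_{|t|\leqslant1}$ and $\mathbf e_i=\mathbf e((Z_i-x)/h)$. On $\mathscr E$, every $\eta$-bin in $[x-h,x+h]$ contains at least $v\eta/(2\Delta)$ of the points $Z_1,\dots,Z_N$. Since $\eta/h\to0$, we have, as quadratic forms,
$$\frac\Delta h\sum_{i<N}\mathbf e_i\mathbf e_i^{\top}\geqslant\frac v4\int\mathbf e\,\mathbf e^{\top}.$$
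The Gram matrix of the fit thus has a bounded inverse. Also $(\Delta/h)\sum_i|\mathbf e_i|=O_*(1)$, by step (a) of Lemma 2.

Apply Proposition 1 to each coordinate of $\mathbf e$, and compare $a$ with its Taylor polynomial at $x$. On $\mathscr A\cap\mathscr E$ this gives
$$T_n(x)-a(x)=O_*\big(h^s+\delta^{2\beta}+(n^2h\delta)^{-1/2}\big),\tag{19}$$
where the term $h^s$ is absent if $s=\infty$.

Let $0<\alpha'\leqslant\alpha(s,\beta)$, and tune $h$ and $\delta$ as in the theorem with $\alpha'$ in place of $\alpha$. By (7),
$$\alpha'(2+1/s)\leqslant1,\qquad\alpha'(2+1/s+1/(2\beta))\leqslant2.$$
Hence $h\geqslant h_0n^{-1/3}$ and $n^2h\delta\geqslant n^{2\alpha'}/C$. The pair is admissible, and (19) is $O_*(n^{-\alpha'})$.

Take $\alpha'=\alpha$. As $T_n$ is bounded, $P(\mathscr A\setminus\mathscr E)$ is negligible and $P(\mathscr A)\geqslant p_0$, the pointwise bound follows, uniformly in $x$. Fubini's theorem gives the integrated bound. □

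### 2.2. Proof of Theorem 2

We treat the regular and singular cases separately. In the singular case, we show that a decrease of $a$ cannot be distinguished from fine random oscillations of $V$. Both cases use the following perturbation bound, in which $q^\mu$ is the kernel of Lemma 1 for $(m,r)=(\mu,1)$.

**Lemma 4.** *For $\mu$ and $\mu'$ with values in $[1/M_1,M_1]$,*
$$|q_t^\mu-q_t^{\mu'}|(x,y)\leqslant C\int_0^1\!\!\int\Gamma_{\theta tu}(x-z)\,|\mu-\mu'|(z)\,\Gamma_{\theta t(1-u)}(z-y)\,\mathrm dz\,\mathrm du.$$
*If $\mu-\mu'$ has a primitive bounded by $\delta$, the left side is also at most $C\delta t^{-1/2}\Gamma_{\theta t}(x-y)$.*

**Proof.** The Laplace transform $g^\mu_\lambda(x,\cdot)$ of $q^\mu_t(x,\cdot)$ is the Green function of $\lambda\mu-\frac12\partial^2$. Hence
$$(g^\mu_\lambda-g^{\mu'}_\lambda)(x,y)=-\lambda\int g^\mu_\lambda(x,z)(\mu-\mu')(z)\,g^{\mu'}_\lambda(z,y)\,\mathrm dz.$$
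Inverting the transform gives
$$(q^\mu_t-q^{\mu'}_t)(x,y)=-\partial_t\Big\{t\int_0^1\!\!\int q^\mu_{tu}(x,z)(\mu-\mu')(z)\,q^{\mu'}_{t(1-u)}(z,y)\,\mathrm dz\,\mathrm du\Big\}.$$
By (10), applying $t\partial_t$ to either kernel preserves its Gaussian bound and that of its space derivative. The first claim follows. For the second, integrate by parts in $z$. This produces the factor $\delta\{(tu)^{-1/2}+(t(1-u))^{-1/2}\}$, which is integrable in $u$. □

Let $\phi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)$ and equal to 1 on $[-\frac14,\frac14]$. Put $t=1/n$ and $\rho=\kappa n^{-\alpha}$, where $\kappa$ is a small constant, and take $h\sim n^{-\alpha/s}$.

We use consecutive *blocks* $J_k$ of length $h$ and centres $x_k$, and put $\phi_k=\phi((\cdot-x_k)/h)$. For $\mathscr R_D$, take as many blocks as fit in $D$. For $\mathscr R_x$, take one block centred at $x$. If $s=\infty$, take instead the single block $\mathbb R$, with $\phi_1\equiv1$ and $h=1$.

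Suppose that $V=0$ and $a=(1+\rho\sum\phi_k)^{-1}$, the sum being over any set of blocks. The Lamperti–Girsanov formula (Dacunha-Castelle and Florens-Zmirou, 1986) expresses $q_t(x,y)$ as $\Gamma_t(\int_x^y1/\sigma)$ times a factor whose logarithm is $O(1+t\|\sigma''\|_\infty+t\|\sigma'\|_\infty^2)$. As $t\rho/h^2\to0$,
$$q_t(x,y)\geqslant C^{-1}\Gamma_{t/1.1}(x-y).\tag{20}$$
All the densities $m$, $r$, $\mu$ below tend to 1 uniformly, so (10) holds with $\theta=1.1$. We shall use that $\int\Gamma_{1.2t}^2/\Gamma_{t/1.2}\leqslant C$.

In each case we construct laws $P_\tau$, indexed by $\tau=(\tau_k)$ with $\tau_k\in\{0,1\}$. Each $P_\tau$ is a mixture over parameters in $\Sigma(s,\beta)$ that share one diffusion coefficient $a_\tau$. Whenever $\tau$ and $\tau'$ differ only at $k$, we shall have
$$|a_\tau-a_{\tau'}|\geqslant\rho/2\ \text{ on }\{\phi_k=1\},\qquad\mathrm{TV}(P_\tau,P_{\tau'})\leqslant C\kappa+o(1),\tag{21}$$
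where TV is the total variation distance between the laws of the observations.

Let us check that (21) suffices. Compute $\tilde L$ at resolution $d_1$ and put $\mathscr A_n=\{\inf_{D^+}\tilde L\geqslant2v\}$, an observable event. By (14), uniformly in $\tau$,
$$P_\tau(\mathscr A_n\setminus\mathscr A)\to0,\qquad P_\tau(\mathscr A_n)\geqslant p_0-o(1).$$
Hence, for every estimator $T$ and every $y$ with $\phi_k(y)=1$,
$$\sum_{\tau''\in\{\tau,\tau'\}}P_{\tau''}\big(\mathscr A,\ |T(y)-a_{\tau''}(y)|\geqslant\rho/4\big)\geqslant p_0-C\kappa-o(1)\geqslant p_0/2$$
when $\kappa$ is small. Averaging over $\tau$, and integrating over $y$ in the case of $\mathscr R_D$, gives $\mathscr R\geqslant\rho/C$.

#### 2.2.1. The regular case

Take $V=0$ and $a_\tau=(1+\rho\sum_k\tau_k\phi_k)^{-1}$. Assumption A holds for small $\kappa$, since $\rho h^{-s}\leqslant C\kappa$ when $s<\infty$.

Let $\tau$ and $\tau'$ differ only at $k$. By (10) and the first part of Lemma 4, their Lebesgue transition densities differ by at most
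$$C\rho\,e^{-n\,\mathrm{dist}(x,J_k)^2/C}\,\Gamma_{1.2t}(x-y).$$
By (20), the one-step $\chi^2$ divergence from $x$ is at most $C\rho^2e^{-n\,\mathrm{dist}(x,J_k)^2/C}$. The density of $X_{i/n}$ is bounded by $C\sqrt{n/i}$, and $h\geqslant n^{-1/2}$. The chain rule therefore bounds the Kullback–Leibler divergence by $C\rho^2nh\leqslant C\kappa^2$. Pinsker's inequality gives (21).

#### 2.2.2. The singular case

(a) *The parameters.* Let $\delta=n^{-\alpha/(2\beta)}$. In the singular case,
$$n\delta\to0,\qquad n^2h\delta\rho^2\leqslant C\kappa^2.\tag{22}$$
For $s<\infty$, choose $h$ to be a multiple of $\delta$. Partition $\mathbb R$ into *cells* $I=[x_I,x_I+\delta)$ so that each block is a union of cells. Put
$$m_0=1+\rho\sum_k\phi_k,\qquad\psi_I(y)=\sin\big(2\pi(y-x_I)/\delta\big).$$
Consider the continuous function $\zeta\mapsto\delta^{-1}\int_I(m_0+\zeta\psi_I)^{-1}$. It is at most 1 at $\zeta=0$. At $\zeta=\pm2\sqrt\rho$ it is at least $((1+\rho)^2-4\rho)^{-1/2}\geqslant1$. It therefore equals 1 at a point of $[-2\sqrt\rho,0]$ and at a point of $[0,2\sqrt\rho]$. Let $\zeta_I$ be a centred random variable supported on these points, drawn independently for different cells.

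On a cell $I$, define
$$(a,e^V)=\begin{cases}(1,\ m_0+\zeta_I\psi_I)&\text{if }I\subset J_k\text{ and }\tau_k=1,\\ (1/m_0,\ 1)&\text{otherwise.}\end{cases}$$
Assumption A holds as before, and so does the first part of (21). The potential is continuous, with $|V|\leqslant C\sqrt\rho$ and Lipschitz constant at most $C\sqrt\rho/\delta$. Thus $\|V\|_{C^\beta}\leqslant C\sqrt\rho\,\delta^{-\beta}=C\sqrt\kappa$, and Assumption B holds. Let $P_\tau$ be the mixture over $\zeta$.

By construction, for all $\tau$, $\zeta$ and $I$,
$$\int_Im=\int_Im_0,\qquad\int_Ie^{-V}=\delta.\tag{23}$$
So all these diffusions assign the same speed measure and the same scale increment to each cell.

(b) *Reduction to a simpler chain.* By (23), after adding a constant, $S$ maps each cell onto itself. We have $q_t(x,y)=q_t^\mu(S(x),S(y))$, where $\mu=(me^V)\circ S^{-1}$ satisfies $\int_I\mu=\int_Im_0$. Hence $\mu-m_0$ has a primitive bounded by $\delta$.

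For $x\in I$ and $y\in I'$, define
$$\bar q(x,y)=\int_{I'}q_t^{m_0}(x_I,z)\,m_0(z)\,\mathrm dz\Big/\int_{I'}m_0.$$
By (23), $\bar q(x,y)m(y)$ is a probability density in $y$. Since $\delta\ll\sqrt t$, Lemma 4, the gradient bound in (10), and (20) give
$$|q_t-\bar q|(x,y)\leqslant C\delta\sqrt n\,\Gamma_{1.2t}(x-y),\qquad\bar q(x,y)\geqslant C^{-1}\Gamma_{t/1.2}(x-y).$$
The squared Hellinger distance between the two transitions is thus at most $Cn\delta^2$, uniformly in $x$, $\tau$ and $\zeta$. Over $n$ steps it is at most $Cn^2\delta^2$.

Let $\bar P_\tau$ be the mixture over $\zeta$ of the chains with transition density $\bar q(x,y)m(y)$. By (22),
$$\sup_\tau\mathrm{TV}(P_\tau,\bar P_\tau)\leqslant Cn\delta\to0.\tag{24}$$

(c) *Comparison of the mixtures.* For the new chain, the law of the sequence of visited cells depends on neither $\tau$ nor $\zeta$. Given this sequence and $\zeta$, the positions are independent, with densities proportional to $m$ on their cells. Given the sequence alone, $\bar P_\tau$ is therefore a product over cells. Changing $\tau_k$ affects only the factors with $I\subset J_k$.

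Suppose that such a cell is visited $n_I$ times after time 0. Let $\zeta_I'$ be an independent copy of $\zeta_I$, and put $c_I=\int_I\psi_I^2m_0^{-1}/\int_Im_0\leqslant1$. The $\chi^2$ divergence of the factor for $\tau_k=1$ from the factor for $\tau_k=0$ is
$$E(1+c_I\zeta_I\zeta_I')^{n_I}-1\leqslant\sum_{l\geqslant2}\binom{n_I}l(4\rho)^l,$$
because $\zeta_I$ is centred. If $n_I\rho\leqslant1$, the squared Hellinger distance is thus at most $C\rho^2n_I(n_I-1)$. If $n_I\rho>1$, the same bound is trivial.

Put $\mathscr N=\sum_{I\subset J_k}n_I(n_I-1)$. Squared Hellinger distances are subadditive over products, so
$$\mathrm{TV}(\bar P_\tau,\bar P_{\tau'})\leqslant\bar E_0\big(1\wedge C\rho\sqrt{\mathscr N}\big)\leqslant C\rho\,(E_0\mathscr N)^{1/2}+o(1),$$
where we used (24) with $\tau=0$. By (10),
$$E_0\mathscr N\leqslant C\sum_{1\leqslant i<i'\leqslant n}h\sqrt{\frac ni}\ \delta\sqrt{\frac n{i'-i}}\leqslant Cn^2h\delta.$$
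Together with (22) and (24), this gives (21) and completes the proof of Theorem 2. □

### 2.3. Proof of Theorem 3

(a) We use the method of Lepski (1990). For $l\geqslant0$, put
$$\alpha_l=\alpha(1,\beta_0)+l/\log n,\qquad\mathscr S_l=\{(s,\beta)\in\mathscr S:\alpha(s,\beta)\geqslant\alpha_l\}.$$
Keep only the $O(\log n)$ indices for which $\mathscr S_l$ is nonempty. Let $s^{(l)}$ and $\beta^{(l)}$ be the infima of the two coordinates over $\mathscr S_l$. Apply (8) to two points that approach these infima. By continuity, $\alpha(s^{(l)},\beta^{(l)})\geqslant\alpha_l$.

Let $T^{(l)}$ be the estimator tuned as in Theorem 1, with $(\alpha_l,s^{(l)},\beta^{(l)})$ in place of $(\alpha,s,\beta)$. For $(s,\beta)\in\mathscr S_l$, the class $\Sigma(s,\beta)$ lies in $\Sigma(s^{(l)},\beta^{(l)})$ with $M$ replaced by $2M$. By (19) and the lines following it,
$$T^{(l)}(x)-a(x)=O_*(n^{-\alpha_l})\quad\text{on }\mathscr A,$$
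with constants uniform in $l$ and $(s,\beta)$.

Let $\lambda_n=(\log n)^{C'}$ with $C'$ large. Define $T_n^*(x)=T^{(\hat l)}(x)$, where
$$\hat l=\max\big\{l:\ |T^{(l)}(x)-T^{(k)}(x)|\leqslant2\lambda_nn^{-\alpha_k}\text{ for all }k\leqslant l\big\}.$$
Let $l^*$ be the largest $l$ with $(s,\beta)\in\mathscr S_l$. On $\mathscr A$, outside an event of probability $O(n^{-\gamma})$, we have $|T^{(k)}(x)-a(x)|\leqslant\lambda_nn^{-\alpha_k}$ for all $k\leqslant l^*$. Then $\hat l\geqslant l^*$, and
$$|T_n^*(x)-a(x)|\leqslant3\lambda_nn^{-\alpha_{l^*}}\leqslant3e\,\lambda_nn^{-\alpha(s,\beta)}.$$
Since $T_n^*$ is bounded, (a) follows.

(b) The function $\alpha$ is nondecreasing in each argument. Two points that violate (8) can therefore be labelled so that $s<s'$, $\beta>\beta'$ and
$$\alpha(s,\beta')<\alpha(s,\beta)\wedge\alpha(s',\beta').$$
In particular, $(s,\beta')$ is singular. Use the one-block construction of Section 2.2.2 for $(s,\beta')$.

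For $\tau=0$ we have $V=0$, so the parameter lies in $\Sigma(s,\beta)$. For $\tau=1$ we have $a=1$, so the parameters lie in $\Sigma(s',\beta')$. The argument following (21) now shows that every estimator satisfies
$$\mathscr R_x(T;s,\beta)\vee\mathscr R_x(T;s',\beta')\geqslant C^{-1}n^{-\alpha(s,\beta')}.$$
This proves (b). □

## 3. Complements

### 3.1. The bias of realized variance

The correction (5) is needed even when $\sigma$ is constant.

**Proposition 2.** *For $\beta\in(0,1)$ there are potentials $V_n$ with $(1,V_n)\in\Sigma(\infty,\beta)$ such that, for large $n$,*
$$E\sum_{i<n}(X_{(i+1)/n}-X_{i/n})^2\leqslant1-C^{-1}n^{-\beta}.$$

**Proof.** Let $t=1/n$, $d=\kappa\sqrt t$ and $\varepsilon=\kappa d^\beta$, with $\kappa$ small. Take $m=e^{V_n}=1+\varepsilon\sin(2\pi x/d)$. A primitive $\tilde S$ of $\sqrt{1-\varepsilon^2}/m$ has the form $x+\xi(x)$, where $\xi$ is $d$-periodic and $|\xi|\leqslant C\varepsilon d$. The process $\mathscr M_u=\tilde S(X_u)-\tilde S(X_0)$ is a martingale.

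Suppose first that $X$ modulo $d$ is stationary, with density $m/d$. Then $E\mathscr M_t^2=t\sqrt{1-\varepsilon^2}$ and $E\mathscr M_t\xi(X_0)=0$. Moreover,
$$E\mathscr M_t\xi(X_t)=\int_0^t\frac1d\int_0^dm\,\tilde S'\,(P_{t-u}\xi)'\,\mathrm dx\,\mathrm du=0,$$
because $m\tilde S'$ is constant and $P_{t-u}\xi$ is periodic. Therefore, for small $\kappa$,
$$E(X_t-X_0)^2=t\sqrt{1-\varepsilon^2}+E(\xi(X_t)-\xi(X_0))^2\leqslant t(1-\varepsilon^2/4).$$
By the lower bound in (10), the sampled chain modulo $d$ satisfies Doeblin's condition uniformly in $n$. Starting from $x_0$ thus changes the expected sum by $O(1/n)$. Since $\varepsilon^2\asymp n^{-\beta}$, the result follows. □

### 3.2. An additional time-dependent drift

Add to the dynamics an unknown measurable drift $b_0(t,x)$ with $|b_0|\leqslant M$, so that
$$\mathrm dS(X_t)=e^{-V(X_t)}\{b_0(t,X_t)\,\mathrm dt+\sigma(X_t)\,\mathrm dW_t\}.$$
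The Girsanov density and its inverse have uniformly bounded second moments. By the Cauchy–Schwarz inequality, $P(\mathscr A)$ stays bounded below, and the new risk of order $\gamma$ is at most a constant times the old risk of order $2\gamma$. The lower bounds use $b_0=0$. Theorems 1–3 therefore hold in this larger model, with the same estimators.

## Appendix. Proof of Lemma 1

### A.1. Gaussian bounds

In the coordinate $\int_0^xm$, the operator becomes $\frac12\partial((m/r)\partial)$, which is uniformly elliptic and in divergence form. We use four classical facts about such operators with measurable coefficients.

* The heat kernel has a Gaussian lower bound (Aronson, 1967).
* It is at most $C\Gamma_{\theta t}$ for every $\theta>\sup(m/r)$ (Davies, 1989, Section 3.2).
* Its $l$th time derivative obeys the same bound with an additional factor $C_lt^{-l}$, after an arbitrarily small increase of $\theta$ (Davies, 1997, Theorem 4).
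* It satisfies the Harnack inequality (Moser, 1964), which in our coordinates gives
$$q_t(x,y)\leqslant Cq_{t'}(x,y')\quad\text{if }t<t'\leqslant2t\text{ and }|y-y'|^2\leqslant t'-t.\tag{25}$$

For the space derivatives, put $u=\partial_t^lq_t(x,\cdot)$, so that $(u'/r)'=2m\,\partial_tu$. The mean value theorem in the coordinate $\int r$ yields
$$|u'(y)|\leqslant C\sup_{|y'-y|\leqslant\sqrt t}\big(t^{-1/2}|u(y')|+t^{1/2}|\partial_tu(y')|\big).$$
This gives (10), after another arbitrarily small increase of $\theta$. As $M_1\to1$, both $m/r$ and the distortion of the coordinate change tend to 1. Hence $\theta=1.1$ is allowed for $M_1$ close to 1.

### A.2. The bridge density

Put $\varepsilon=(1+|x-x'|^2/\Delta)^{-2}$. Apply (25) to both factors in the numerator of $G_y$, with $t=\Delta/2$ and $t'=(1+\varepsilon)t$. Integrating against $m(y')\,\mathrm dy'$ over $|y'-y|^2\leqslant\varepsilon\Delta/2$ gives
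$$q_{\Delta/2}(x,y)\,q_{\Delta/2}(y,x')\leqslant C(\varepsilon\Delta)^{-1/2}q_{(1+\varepsilon)\Delta}(x,x').$$
It remains to show that $F(1+\varepsilon)\leqslant CF(1)$, where $F(\zeta)=\sqrt\Delta\,q_{\zeta\Delta}(x,x')$.

By the spectral theorem and the on-diagonal upper bound, $F$ is holomorphic and bounded by $C$ on $\{\operatorname{Re}\zeta>1/4\}$. By (25), $F\leqslant CF(1)$ on $[1/2,1]$. Slit the half-plane along this segment. By Beurling's estimate, the line $\operatorname{Re}\zeta=1/4$ has harmonic measure $\varpi\leqslant C\sqrt\varepsilon$ as seen from $1+\varepsilon$. The two-constants theorem gives
$$F(1+\varepsilon)\leqslant CF(1)^{1-\varpi}.$$
The lower bound in (10) reads $F(1)\geqslant e^{-C/\sqrt\varepsilon}$. Hence $F(1)^{-\varpi}\leqslant C$, which proves (11). □
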